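# Frequent Directions Beyond a Perfect Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand, Chen, Gollapudi, Silwal and Wu (ICLR'25) brought learned predictions to matrix streaming. Suppose the squared singular values of $A\in\mathbb R^{n\times d}$ follow Zipf's law and an oracle reveals the top singular vectors exactly. Their Learned Frequent Directions algorithm then has weighted error $\Theta(\|A\|_F^2/(m\ln^2d))$ in $O(md)$ words.

We improve this bound by polynomial factors in the same space, and we remove the oracle. With the same predictions, a randomized sketch with $O(m)$ rows reduces the error by a factor $\sqrt m$. Without predictions, we obtain the same improvement for $m\le(d/\ln^2d)^{2/3}$, and lose only logarithmic factors for larger $m$. If the output may be any compactly stored quadratic form, we reduce the error by a factor $\sqrt d/\ln d$, again without predictions. For Gaussian queries, we prove that the first rate is optimal for low-rank outputs and that the second is optimal for arbitrary summaries up to logarithmic factors.

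## 1 Introduction

A learning-augmented streaming algorithm receives advice about which parts of its input deserve memory. Hsu et al. (2019) studied such advice for frequency estimation, where an oracle names the heavy elements. Aamand et al. (2025) extended the model to a stream of rows of a matrix $A$. There the frequency of a direction $x$ is $\|Ax\|^2$, and the oracle predicts the top right singular vectors. Their main theorem shows that a perfect oracle saves two logarithmic factors over Frequent Directions.

The remaining error comes from light directions, which their sketch underestimates. Every low-rank sketch that never overestimates must pay this error. We instead estimate the light directions without bias, after subtracting an approximation of the heavy ones. That approximation can be found during the same pass.

| Algorithm | Weighted error | Output | Predictions? | Analysis |
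|---|---|---|---|---|
| Frequent Directions | $\Theta\big(\frac1m\ln\frac{m}{\ln(2d/m)}\ln\frac dm\big)$ | $O(m)$ rows | No | Aamand et al. (2025), Thm. 3.3 |
| Learned Frequent Directions | $\Theta(1/m)$ | $O(m)$ rows | Perfect | Aamand et al. (2025), Thm. 3.4 |
| TensorSketch | $O(\ln d/\sqrt{md})$ | Quadratic form | No | From Proposition 2.2 |
| Algorithm 1 | $\Theta(m^{-3/2})$ | $O(m)$ rows | Perfect | Theorem 3.1 |
| Algorithm 1 | $O(m^{-3/2}\ln m\ln\frac dm)$ | $O(m)$ rows | Any or none | Theorem 3.1 |
| Algorithm 2 | $O(\ln d/(m\sqrt d))$ | Quadratic form | No | Theorem 3.2 |
| Algorithm 2 | $O(m^{-3/2}+\ln^2d/d)$ | $O(m)$ rows | No | Theorem 3.3 |

*Table 1: Expected error on Zipfian inputs with $O(md)$ words, in units of $\|A\|_F^2/\ln^2d$.*

**Our Contributions**

- We improve Learned Frequent Directions by a factor $\sqrt m$, with the same oracle, error measure and output format. The sketch is robust to arbitrary predictions.
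- We give a one-pass algorithm without predictions whose error is polynomially below that of Learned Frequent Directions with a perfect oracle. It is not tuned to Zipfian data.
- We prove lower bounds for one-sided sketches, low-rank sketches and arbitrary summaries. All three allow a perfect oracle.

Unlike Frequent Directions, our algorithms are randomized and may overestimate. Their guarantees concern queries chosen independently of their random choices. Our results are theoretical, and we report no experiments.

**Related Work**

Frequent Directions is due to Liberty (2013) and was developed by Ghashami et al. (2016). Its known optimality concerns the worst direction rather than the weighted error. For element frequencies, Aamand et al. (2023) sharpened the bounds of Hsu et al. Schmierer and Bercea (2026) showed that a logarithmic factor more space can replace the oracle in that setting. We know of no earlier work improving the matrix bound of Aamand et al. (2025). Andoni et al. (2016) study per-query sketches of quadratic forms under relative error.

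Subtracting a low-rank approximation and estimating the remainder without bias is the idea behind the trace estimators Hutch++ (Meyer et al., 2021) and Nyström++ (Persson et al., 2022). We also use the randomized range finder (Halko et al., 2011), one-pass low-rank approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017a,b), and TensorSketch (Pagh, 2013; Pham and Pagh, 2013). TensorSketch alone gives a useful baseline, which Theorem 3.2 improves by a factor $\sqrt m$. Our contributions are the combination of these tools for direction frequencies, the conversion to $O(m)$ rows in Theorem 3.3, and the lower bounds.

**Organization**

Section 2 defines the error measures and recalls two tools. Section 3 gives the algorithms, theorems and proof sketches. Complete proofs are in Appendices A–D.

## 2 Preliminaries

**Direction Frequency.** The rows of a nonzero matrix $A\in\mathbb R^{n\times d}$ arrive in arbitrary order. Let $C=A^TA$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. Write
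$$f(x)=x^TCx,\qquad h=\operatorname{tr}C=\|A\|_F^2,\qquad \tau_p^2=\sum_{i>p}\lambda_i^2 .$$
We write $\Pi_W$ for the orthogonal projector onto the column space of $W$, and $\Pi_W^\perp=I-\Pi_W$. The pseudoinverse is $W^+$. A *Gaussian matrix* has independent $N(0,1)$ entries.

As for Frequent Directions, a word holds a real number. We assume $m\ge2$ and $d\ge40m$, since for smaller $d$ all of $C$ fits in memory. We set $k=16m$ and $\ell=2k+1$.

**Estimation Error.** The weighted error of an estimator $\tilde f$, as defined by Aamand et al. (2025), is
$$\mathrm{Err}=\sum_i\frac{\lambda_i}{h}\,|f(v_i)-\tilde f(v_i)|.$$
We bound a stronger quantity. A *query* is a random vector $x$, independent of the algorithm's randomness, with $\mathbb E\,xx^T=C$. Define
$$\mathrm{Err}^*=\sup_{\text{queries }x}\ \frac1h\,\mathbb E\,|f(x)-\tilde f(x)|,$$
where the expectation covers both the query and the algorithm. Let $\mathrm{Err}^{N}\le\mathrm{Err}^*$ be the value for $x\sim N(0,C)$.

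All our estimators are quadratic forms. Taking $x=\sqrt h\,v_i$ with probability $\lambda_i/h$ therefore shows that $\mathbb E\,\mathrm{Err}\le\mathrm{Err}^*$.

If $\tilde f(x)=x^TMx$ with $M\preceq C$, all three measures equal $\operatorname{tr}(C(C-M))/h$. Aamand et al. observe this for Gaussian queries in their Lemma 2.1. It applies to Frequent Directions and to its learned version with a perfect oracle, so their bounds are the same in all three measures.

**Zipfian Distribution.** The input is *Zipfian* if $\lambda_i=\lambda_1/i$ for all $i$. Then $h=\Theta(\lambda_1\ln d)$, and $\tau_p^2=\Theta(\lambda_1^2/p)$ for $1\le p\le d/2$. In proofs we scale to $\lambda_1=1$. An error of $\varepsilon/h$ at this scale is an error of $\Theta(\varepsilon\|A\|_F^2/\ln^2d)$.

**Sketching a Residual.** For a matrix $W$ with $d$ rows, write $C=N_W+R_W$, where
$$N_W=A^T\Pi_{AW}A=CW(W^TCW)^+W^TC,\qquad R_W=A^T\Pi^\perp_{AW}A .$$
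The matrix $N_W$ is the Nyström approximation. Let $Z=SA$ for an $\ell\times n$ Gaussian matrix $S$, and put
$$\mathrm{Res}(Z,W)=q^{-1/2}\,\Pi^\perp_{ZW}Z,\qquad q=\ell-\operatorname{rank}(ZW).$$
This can be computed even if $W$ is chosen after the stream. Part (ii) below is the classical law of a Wishart Schur complement.

**Lemma 2.1.** *Fix $W$ with at most $17m$ columns.*

*(i) Adding columns to $W$ can only decrease $R_W$ in the semidefinite order. Also $\operatorname{tr}(CR_W)\le\|\Pi_W^\perp C\Pi_W^\perp\|_F^2$.*

*(ii) For fixed $x$, the variable $\|\mathrm{Res}(Z,W)x\|^2$ is distributed as $(x^TR_Wx)\,\chi_q^2/q$.*

*(iii) For every query $x$,*
$$\mathbb E\,\big|\|\mathrm{Res}(Z,W)x\|^2-x^TR_Wx\big|=\kappa\operatorname{tr}(CR_W),\qquad\text{where }\ \Omega(m^{-1/2})\le\kappa\le m^{-1/2}.$$

**TensorSketch.** Choose $\alpha,\beta:[d]\to\mathbb Z_{md}$ and $\xi,\zeta\in\{\pm1\}^d$ independently and uniformly. Define $T:\mathbb R^{d\times d}\to\mathbb R^{md}$ by
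$$T(M)_b=\sum_{\alpha(i)+\beta(j)=b}\xi_i\zeta_jM_{ij},$$
and let $T^*$ be its adjoint. The map takes $O(d)$ words to store. The vector $T(uv^T)$ is a cyclic convolution, computable in $O(md\log d)$ time.

**Proposition 2.2** (Pagh, 2013; Pham and Pagh, 2013; Avron et al., 2014). *For fixed matrices $M,N$, the variable $\langle T(M),T(N)\rangle$ has mean $\langle M,N\rangle$ and variance at most $9\|M\|_F^2\|N\|_F^2/(md)$.*

## 3 Sketching With and Without Predictions

Algorithm 1 receives $m$ orthonormal predicted directions as the columns of $P$. We also allow $P$ to be empty. The algorithm adds random directions, computes the Nyström approximation exactly, and sketches the residual.

> **Algorithm 1: Learned Residual Sketch**
>
> **Initialization.** Draw a $d\times k$ Gaussian matrix $G$. Set $W=[P\mid G]$, $Y=0$ and $Z=0$.
>
> **Update** on a row $a^T$. Draw a fresh $g\sim N(0,I_\ell)$. Add $a(a^TW)$ to $Y$ and $ga^T$ to $Z$.
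>
> **Return** the matrix $B$ obtained by stacking $((W^TY)^+)^{1/2}Y^T$ and $\mathrm{Res}(Z,W)$.

Algorithm 2 uses the column space of $CG$ in place of a prediction. An orthonormal basis $Q$ of this space is known only when the stream ends, which is too late to compute $CQ$. The algorithm therefore builds an estimate $\hat C$ that is very accurate in each fixed direction, and uses $\hat CQ$ instead.

> **Algorithm 2: Oracle-Free Residual Sketch**
>
> **Initialization.** Independently draw $T$ and Gaussian matrices $G\in\mathbb R^{d\times k}$ and $\Psi\in\mathbb R^{\ell\times d}$. Set $Y,Y',t,Z$ to zero.
>
> **Update** on a row $a^T$. Draw a fresh $g\sim N(0,I_\ell)$. Add $a(a^TG)$ to $Y$, $(\Psi a)a^T$ to $Y'$, $T(aa^T)$ to $t$, and $ga^T$ to $Z$.
>
> **ReturnForm.**
> 1. Let $Q$ be an orthonormal basis of the column space of $Y$, and let $L=Q(\Psi Q)^+Y'$.
> 2. Return $\hat C$, the symmetric part of $L+T^*(t-T(L))$.
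>
> **ReturnRows.**
> 1. Compute $Q$ and $\hat C$ as above. Set $\rho=\frac12\min_{u:\,Yu\ne0}\|Yu\|^2/(u^TG^TYu)$.
> 2. Set $\hat H=Q^T\hat CQ$ and $\tilde H=\rho I+|\hat H-\rho I|$, using the matrix absolute value.
> 3. Return the matrix $B$ obtained by stacking $\tilde H^{-1/2}Q^T\hat C$ and $\mathrm{Res}(Z,Q)$.

We store $\hat C$ through $T$, the two factors of $L$, and the vector $t-T(L)$. Its entries can be generated as needed, so both algorithms use $O(md)$ words throughout. An update takes $O(md)$ time in Algorithm 1 and $O(md\log d)$ time in Algorithm 2. Evaluating $x^T\hat Cx$ takes $O(md\log d)$ time. When the output is $B$, the estimate is $\tilde f(x)=\|Bx\|^2$.

### 3.1 Theoretical Analysis

**Theorem 3.1 (Expected Error of the Learned Residual Sketch).** *Let $\gamma=\frac1m\sum_{i>m}\lambda_i$. For every $A$ and $P$, Algorithm 1 returns $B$ with $O(m)$ rows such that $\mathbb E\,B^TB=C$ and*
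$$\mathrm{Err}^*\le\frac1{h\sqrt m}\min\Big\{\|\Pi_P^\perp C\Pi_P^\perp\|_F^2,\ \sum_i\lambda_i\min(\lambda_i,\gamma)\Big\}.\tag{1}$$
*If $A$ is Zipfian and $P=[v_1\mid\dots\mid v_m]$, then both $\mathbb E\,\mathrm{Err}$ and $\mathrm{Err}^*$ are*
$$\Theta\Big(\frac{1}{\ln^2d}\cdot\frac{\|A\|_F^2}{m^{3/2}}\Big).$$

*Proof Sketch.* The first block of $B$ represents $N_W$ exactly. The second estimates $R_W$ with relative error $\Theta(m^{-1/2})$ in each direction. The two bounds in (1) come from $R_W\preceq R_P$ and $R_W\preceq R_G$. See Appendix B. □

**Theorem 3.2 (Expected Error of the Oracle-Free Quadratic Form).** *For every $A$ and every fixed unit vector $x$, the estimate $x^T\hat Cx$ is unbiased and has variance at most $36\tau_m^2/(md)$. Consequently,*
$$\mathrm{Err}^*\le\frac{6\tau_m}{\sqrt{md}}\le\frac{6\|A\|_F^2}{m\sqrt d}.$$
*If $A$ is Zipfian, then $\mathrm{Err}^*\le 6\|A\|_F^2/(m\sqrt d\,\ln d)$.*

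*Proof Sketch.* The matrix $C-L$ has Frobenius norm $O(\tau_m)$ in mean square. By linearity, $t-T(L)$ is its TensorSketch, and Proposition 2.2 applies. See Appendix C.1. □

**Theorem 3.3 (Expected Error of the Oracle-Free Row Sketch).** *If $A$ is Zipfian, ReturnRows outputs $B$ with $O(m)$ rows and*
$$\mathrm{Err}^*=O\Big(\frac1{\ln^2d}\cdot\frac{\|A\|_F^2}{m^{3/2}}+\frac{\|A\|_F^2}{d}\Big).$$
*The first term dominates when $m\le(d/\ln^2d)^{2/3}$.*

*Proof Sketch.* The first block of $B$ approximates $N_Q$. The difficulty is that $\hat H$ is noisy and may be indefinite. The computable number $2\rho$ is always a lower bound on the spectrum of $Q^TCQ$, so we reflect the eigenvalues of $\hat H$ that fall below $\rho$. We show that the cost of this correction is quadratic in the noise. Hence variance bounds suffice. See Appendix C.2. □

**Comparison with Previous Work.** Theorems 3.1 and 3.3 keep the output format of Learned Frequent Directions. Outside the range of Theorem 3.3 we have $\ln d=O(\ln m)$. There, Algorithm 1 with empty $P$ still improves on the earlier perfect-oracle bound by a factor $\Omega(\sqrt m/\ln^2m)$. We do not know whether this logarithmic loss is necessary. Theorem 3.2 improves on the earlier bound by a factor $\Omega(\sqrt d/\ln d)$.

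**Robustness to Prediction Errors.** The first term in (1) varies continuously with the predictions, and the second does not depend on them. On Zipfian inputs, the second term gives the fifth row of Table 1. On every input it gives $\mathrm{Err}^*\le\gamma/\sqrt m$, whereas the standard Frequent Directions guarantee is $O(\gamma)$. The robust algorithm of Aamand et al. (2025) chooses between two sketches at query time. Ours needs no such choice.

### 3.2 Lower Bounds

**Theorem 3.4 (Optimality).** *The following hold for Zipfian inputs.*

*(a) If $\tilde f(x)=x^TMx$ with $0\preceq M\preceq C$ and $\operatorname{rank}M\le p\le d/2$, then $\mathrm{Err}\ge\tau_p^2/h=\Omega\big(\|A\|_F^2/(p\ln^2d)\big)$.*

*(b) If $\tilde f(x)=x^TMx$ with $M$ symmetric and $\operatorname{rank}M\le p\le d/2$, then $\mathrm{Err}^N=\Omega\big(\|A\|_F^2/(p^{3/2}\ln^2d)\big)$.*

*(c) There is a constant $c>0$ such that the following holds for $d\le b\le cd^2$. Suppose a randomized scheme compresses $A$ to $b$ bits. Its estimate may be any measurable function of these bits, its random choices, the query, and the exact top $\lceil b/d\rceil$ singular vectors. Then on some Zipfian input,*
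$$\mathrm{Err}^N=\Omega\Big(\frac{\sqrt d}{b}\cdot\frac{\|A\|_F^2}{\ln^2d}\Big).$$

*Proof Sketch.* Parts (a) and (b) follow from eigenvalue inequalities. For (c), a Gaussian query contains isotropic noise of covariance $I/d$ when $\lambda_1=1$. Taking differences along this noise turns estimates of $x^TCx$ with error $\varepsilon$ into estimates of vectors $Cu$ with error $O(\varepsilon\sqrt d)$. If $\varepsilon\ll1/(N\sqrt d)$, then $N$ such vectors reveal $\Omega(Nd)$ bits about a random eigenbasis. See Appendix D. □

Part (a) shows that a low-rank sketch must sometimes overestimate in order to beat Learned Frequent Directions. For $\mathrm{Err}^N$ and $\mathrm{Err}^*$, part (b) shows that Theorem 3.1 is optimal up to constants, as is Theorem 3.3 in its range. The summary in Theorem 3.2 can be rounded to $O(md\log d)$ bits (Appendix D), so by (c) it is optimal up to a factor $O(\log^2d)$.

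Parts (b) and (c) use Gaussian queries because they are false for $\mathrm{Err}$. The single row $\sum_i\sqrt{\lambda_i}\,v_i^T$, computed offline, has $\mathrm{Err}=0$. So does the non-quadratic estimator $\langle v,Cg\rangle/\langle v,g\rangle$ for a Gaussian vector $g$. Both rely on being queried at exact eigenvectors, which our algorithms do not. If Zipf's law is required only up to a factor two, then (b) also holds for $\mathrm{Err}$ in the worst case (Appendix D).

# Appendix

## A Missing Proofs for Preliminaries

We use the following standard facts. Here $\Gamma$ is an $a\times b$ Gaussian matrix, and the $L^p$ norm of a random variable $X$ is $(\mathbb E|X|^p)^{1/p}$.

- **(F1)** If $b\ge a+2$, then $\mathbb E(\Gamma\Gamma^T)^{-1}=I/(b-a-1)$. For any $a,b$ and fixed $M,N$, we have $\mathbb E\|M\Gamma N\|_F^2=\|M\|_F^2\|N\|_F^2$.
- **(F2)** If $a\ge2$, $b\ge a+4$ and $u\ge1$, then $\Pr[\|\Gamma^+\|_2\ge ue\sqrt b/(b-a+1)]\le u^{-(b-a+1)}$ (Halko et al., 2011, Prop. 10.4). Thus $\|\Gamma^+\|_2$ has $L^{12}$ norm $O(b^{-1/2})$ when $b\ge\max(2a,a+12)$.
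- **(F3)** For fixed $M$, the variable $\|M\Gamma\|_2$ has $L^{12}$ norm $O(\|M\|_F+\sqrt b\|M\|_2)$ (Halko et al., 2011, Props. 10.1 and 10.3).
- **(F4)** If $a\ge b$, then with probability at least $1-2e^{-b/2}$ all singular values of $\Gamma$ lie within $2\sqrt b$ of $\sqrt a$ (Davidson and Szarek, 2001).
- **(F5)** A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L^4}\le3\|X\|_{L^2}$, by hypercontractivity. Hölder's inequality then gives $\mathbb E|X|\ge\|X\|_{L^2}/9$. In particular, $\mathbb E|g^TKg|\ge\|K\|_F/9$ for symmetric $K$ and $g\sim N(0,I)$.
- **(F6)** A uniform unit vector $u\in\mathbb R^a$ satisfies $\Pr[u_1\ge s]\le e^{-as^2/2}$ for $0\le s<1$ (Ball, 1997, Lemma 2.2).

**Proof of Lemma 2.1.** We have $x^TR_Wx=\min_y\|A(x-Wy)\|^2$, which gives monotonicity. Choosing $Wy=\Pi_Wx$ gives $R_W\preceq\Pi_W^\perp C\Pi_W^\perp$. Taking the trace against $C$ proves (i).

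For (ii), the matrices $S\Pi_{AW}$ and $S\Pi_{AW}^\perp$ are independent. The first determines $ZW$ and has the same column space. That space has dimension $\operatorname{rank}(AW)$ almost surely. Hence
$$\Pi_{ZW}^\perp Zx=\Pi_{ZW}^\perp S\,\Pi^\perp_{AW}Ax .$$
Given $S\Pi_{AW}$, this vector is centered Gaussian with covariance $(x^TR_Wx)\Pi_{ZW}^\perp$. The projector has rank $q$, which proves (ii).

Part (iii) follows with $\kappa=\mathbb E|\chi_q^2/q-1|$. By (F5) and Cauchy–Schwarz, $\frac19\sqrt{2/q}\le\kappa\le\sqrt{2/q}$, and $15m\le q\le33m$. □

**Proof of Proposition 2.2.** The error $\langle T(M),T(N)\rangle-\langle M,N\rangle$ equals
$$\sum_{(i,j)\ne(i',j')}\mathbf 1[\alpha(i)+\beta(j)=\alpha(i')+\beta(j')]\ \xi_i\xi_{i'}\zeta_j\zeta_{j'}M_{ij}N_{i'j'},$$
which has mean zero. Expand its square. Each product of two indicators has expectation at most $1/(md)$, and each product of signs has expectation $0$ or $1$. Let $\bar M,\bar N$ be the entrywise absolute values. The second moment is then at most
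$$\frac1{md}\,\mathbb E\big[(\xi^T\bar M\zeta)^2(\xi^T\bar N\zeta)^2\big].$$
For any vectors $w_j$, expansion gives $\mathbb E\|\sum_j\zeta_jw_j\|^4\le3(\sum_j\|w_j\|^2)^2$. Applying this to $\xi$ and then to $\zeta$ gives $\mathbb E(\xi^T\bar M\zeta)^4\le9\|M\|_F^4$, and likewise for $N$. Cauchy–Schwarz finishes the proof. □

## B Analysis of the Learned Residual Sketch

**Proof of Theorem 3.1.** At the end of the stream, $Y=CW$ and $Z=SA$, with $S$ independent of $W$. The first block of $B$ has Gram matrix $N_W$. Lemma 2.1 gives $\mathbb E\,B^TB=C$ and, for every query,
$$\mathbb E\big[\,|f(x)-\|Bx\|^2|\ \big|\ G\big]=\kappa\operatorname{tr}(CR_W).\tag2$$

*Upper Bound.* Lemma 2.1(i) gives the first term in (1). For the second, we use $R_W\preceq R_G$, so it suffices to show that $\mathbb E\,v_i^TR_Gv_i\le\min(\lambda_i,\gamma)$ for every $i$.

By rotation invariance, assume $v_i=e_i$. Since $R_G\preceq C$, we always have $(R_G)_{ii}\le\lambda_i$. For $i>2m$ we also have $\lambda_i\le\gamma$. For $i\le2m$, split $G$ into its first $2m$ rows $G_1$ and the remaining rows $G_2$. Then $e_i-GG_1^+e_i=(0,-G_2G_1^+e_i)$. The formula for $R_G$ as a minimum and (F1) give
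$$\mathbb E(R_G)_{ii}\le\mathbb E\|A(e_i-GG_1^+e_i)\|^2=\frac{\sum_{j>2m}\lambda_j}{14m-1}\le\gamma .$$
This proves (1).

Now let $A$ be Zipfian with $\lambda_1=1$. For perfect predictions, the first term of the minimum is $\tau_m^2\le1/m$. For any predictions, $\gamma=\Theta(\ln(d/m)/m)$, and the second term is $O(\gamma\ln(2+1/\gamma))=O(\ln m\ln(d/m)/m)$.

*Lower Bound.* Suppose $0\preceq M\preceq C$ and $\operatorname{rank}M\le p$. The $i$th eigenvalue of $M$ is at most $\lambda_i$, so von Neumann's trace inequality gives $\operatorname{tr}(CM)\le\sum_{i\le p}\lambda_i^2$. Therefore
$$\operatorname{tr}(C(C-M))\ge\tau_p^2.\tag3$$
Taking $M=N_W$ and $p=17m$ shows that (2) is $\Omega(m^{-3/2})$ for every query. □

## C Analysis of the Oracle-Free Residual Sketch

At the end of the stream, $Y=CG$, $Y'=\Psi C$ and $t=T(C)$. Define
$$E=\hat C-C,\qquad\phi=\|\Pi_Q^\perp C\|_F,\qquad\theta=\|\Pi_Q^\perp C\|_2,\qquad\eta^2=\frac{18\phi^2}{md}.$$
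For a fixed input, $Q,\rho,\phi,\theta,\eta$ depend only on $G$.

### C.1 The Quadratic Form

**Lemma C.1.** *We have $\mathbb E\phi^2\le2\tau_m^2$. Conditional on $G$, for any fixed vectors $u,v$, the variable $u^TEv$ has mean zero and second moment at most $\eta^2\|u\|^2\|v\|^2$.*

**Proof.** The first two steps follow Halko et al. (2011) and Tropp et al. (2017b).

To bound $\phi$, we may assume $C=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ holds the top $m$ eigenvalues. Split the rows of $G$ accordingly into $G_1,G_2$. Since $\Pi_Q^\perp CG=0$,
$$\Pi_Q^\perp C=\Pi_Q^\perp\big(C-CGG_1^+[I\ \ 0]\big)=\Pi_Q^\perp\begin{pmatrix}0&0\\-\Lambda_2G_2G_1^+&\Lambda_2\end{pmatrix}.\tag4$$
By (F1), $\mathbb E\phi^2\le(1+\frac m{15m-1})\tau_m^2\le2\tau_m^2$.

Now condition on $G$. We have
$$C-L=\Pi_Q^\perp C-Q(\Psi Q)^+\Psi\Pi_Q^\perp C .$$
The two terms have orthogonal column spaces, and $\Psi Q$ is independent of $\Psi\Pi_Q^\perp$. By (F1),
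$$\mathbb E\big[\|C-L\|_F^2\mid G\big]\le\Big(1+\frac k{\ell-k-1}\Big)\phi^2=2\phi^2 .$$

Finally, let $N=(uv^T+vu^T)/2$, so that $\|N\|_F\le\|u\|\|v\|$. Then
$$u^TEv=\langle T(C-L),T(N)\rangle-\langle C-L,N\rangle .$$
Since $T$ is independent of $(G,\Psi)$, Proposition 2.2 completes the proof. □

**Proof of Theorem 3.2.** Lemma C.1 gives unbiasedness and $\mathbb E(x^TEx)^2\le36\tau_m^2\|x\|^4/(md)$ for fixed $x$. Every query has $\mathbb E\|x\|^2=h$, so $\mathrm{Err}^*\le6\tau_m/\sqrt{md}$. In general, $\tau_m^2\le\lambda_{m+1}h\le h^2/m$. For Zipfian inputs, $\tau_m^2\le\lambda_1^2/m$ and $\lambda_1\le h/\ln d$. □

### C.2 The Row Sketch Under Zipfian

Put $H=Q^TCQ$, $F=\hat H-H=Q^TEQ$ and $\Delta=\tilde H-\hat H$. The first lemma controls the correction $\Delta$ for every realization of the noise.

**Lemma C.2.** *We have $H\succeq2\rho I$, $\tilde H\succeq\rho I$ and $\Delta\succeq0$. Moreover,*
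$$\Delta\tilde H^{-1}\Delta\preceq2\Delta,\qquad\operatorname{tr}(\Delta H)\le\|F\|_F^2 .$$

**Proof.** Let $w=Yu\ne0$ and $g=Gu$, so that $w=Cg$. By Cauchy–Schwarz,
$$\|w\|^4=(g^TCw)^2\le(g^TCg)(w^TCw).$$
Hence $w^TCw/\|w\|^2\ge\|w\|^2/(g^TCg)\ge2\rho>0$. This proves $H\succeq2\rho I$.

The matrices $\hat H,\tilde H,\Delta$ have a common eigenbasis. An eigenvalue $s$ of $\hat H$ corresponds to $\rho+|s-\rho|$ in $\tilde H$ and to $2\max(\rho-s,0)$ in $\Delta$. This gives the other three semidefinite inequalities, and also $\Delta(\hat H-\rho I)=-\Delta^2/2$. Since $H/2\preceq H-\rho I$,
$$\tfrac12\operatorname{tr}(\Delta H)\le\operatorname{tr}(\Delta(H-\rho I))=-\tfrac12\|\Delta\|_F^2-\operatorname{tr}(\Delta F)\le\tfrac12\|F\|_F^2.\qquad\square$$

**Lemma C.3.** *Let $B_1=\tilde H^{-1/2}Q^T\hat C$ and $\mu=h+\phi^2/\rho$. For every query $x$,*
$$\mathbb E\big[\,|\|B_1x\|^2-x^TN_Qx|\ \big|\ G\big]\le2\eta\mu+\frac{2k\eta^2\mu}\rho+3\Big(2+\frac{\theta^2}{\rho^2}\Big)k^2\eta^2 .$$

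**Proof.** Set $y=H^{-1}Q^TCx$ and $r=x-Qy$. Then $x^TN_Qx=y^THy$, and
$$Q^T\hat Cx=Hy+Fy+Q^TEr=\tilde Hy+e,\qquad\text{where } e=Q^TEr-\Delta y .$$
Thus $\|B_1x\|^2=y^T\tilde Hy+2y^Te+e^T\tilde H^{-1}e$. Substituting $\tilde H=H+F+\Delta$ and $x^TEx=y^TFy+2y^TQ^TEr+r^TEr$ gives
$$\|B_1x\|^2-x^TN_Qx=x^TEx-r^TEr-y^T\Delta y+e^T\tilde H^{-1}e .$$
By Lemma C.2, $0\le e^T\tilde H^{-1}e\le\frac2\rho\|Q^TEr\|^2+4y^T\Delta y$. Therefore
$$\big|\|B_1x\|^2-x^TN_Qx\big|\le|x^TEx|+|r^TEr|+\frac2\rho\|Q^TEr\|^2+3y^T\Delta y .\tag5$$

We next bound the second moments of $r$ and $y$ over the query. Let $w=H^{-1}Q^TC\Pi_Q^\perp x$, so that
$$y=Q^Tx+w,\qquad r=\Pi_Q^\perp x-Qw .$$
The matrix $J=H^{-1/2}Q^TC^{1/2}$ has orthonormal rows. The matrix $K=C^{1/2}\Pi_Q^\perp C^{1/2}$ has the same eigenvalues as $\Pi_Q^\perp C\Pi_Q^\perp$, so $\|K\|_2\le\theta$ and $\|K\|_F\le\phi$. From $\mathbb E\,xx^T=C$ we obtain
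$$\mathbb E_x\,ww^T=H^{-1/2}JK^2J^TH^{-1/2}.$$
Since $H\succeq2\rho I$, it follows that
$$\mathbb E_x\|w\|^2\le\frac{\phi^2}{2\rho},\qquad\mathbb E_x\,ww^T\preceq\theta^2H^{-1}\preceq\frac{\theta^2}{4\rho^2}H .$$
The two terms of $r$ are orthogonal, and $\mathbb E_x\,Q^Txx^TQ=H$. Hence
$$\mathbb E_x\|r\|^2\le\mu,\qquad\mathbb E_x\,yy^T\preceq2H+2\,\mathbb E_x\,ww^T\preceq\Big(2+\frac{\theta^2}{\rho^2}\Big)H.\tag6$$

The vectors $y,r$ depend only on $G$ and $x$. By Lemma C.1 and (6), the first three terms of (5) have conditional expectations at most $\eta\mu$, $\eta\mu$ and $2k\eta^2\mu/\rho$. For the last term, $\Delta$ does not depend on $x$, so (6) and Lemma C.2 give
$$\mathbb E_x\,y^T\Delta y\le\Big(2+\frac{\theta^2}{\rho^2}\Big)\|F\|_F^2 .$$
Applying Lemma C.1 to each entry of $F$ gives $\mathbb E[\|F\|_F^2\mid G]\le k^2\eta^2$. □

**Lemma C.4.** *Suppose $1/(2i)\le\lambda_i\le1/i$ for all $i$. Then $\theta$, $\phi$ and $1/\rho$ have $L^6$ norms $O(1/m)$, $O(m^{-1/2})$ and $O(mh)$, respectively.*

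**Proof.** By rotation invariance, assume $C$ is diagonal. In the notation of (4), let $\nu=\|\Lambda_2G_2\|_2\|G_1^+\|_2$. By (F2) and (F3), each factor has $L^{12}$ norm $O(m^{-1/2})$, so $\nu$ has $L^6$ norm $O(1/m)$. Equation (4) gives $\theta\le1/m+\nu$ and $\phi\le m^{-1/2}+\sqrt m\,\nu$. This proves the first two claims.

For the third, let $G'$ consist of the first $2k$ rows of $G$. Let $G''$ hold the remaining rows and $\Lambda''$ the corresponding eigenvalues. Splitting the numerator at $i=2k$ gives
$$\frac1{2\rho}=\max_{u\ne0}\frac{\sum_i\lambda_i(Gu)_i^2}{\sum_i\lambda_i^2(Gu)_i^2}\le\frac1{\lambda_{2k}}+\frac{\|(\Lambda'')^{1/2}G''\|_2^2\,\|(G')^+\|_2^2}{\lambda_{2k}^2}.$$
The two squared norms are independent. By (F3) and (F2), their $L^6$ norms are $O(h)$ and $O(1/m)$. Since $\lambda_{2k}=\Theta(1/m)$, the claim follows. □

**Proof of Theorem 3.3.** Scale to $\lambda_1=1$. The matrix $Q$ is independent of $S$. By Lemmas 2.1 and C.1, the block $\mathrm{Res}(Z,Q)$ estimates $x^TR_Qx$ with expected absolute error at most $m^{-1/2}\mathbb E\phi^2\le2m^{-3/2}$.

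The bound in Lemma C.3 is a polynomial in $\phi,\theta,1/\rho$ with nonnegative coefficients and total degree at most six. By Hölder's inequality, its expectation is at most its value at the $L^6$ norms of these variables. By Lemma C.4, at those values $\eta=O(1/(m\sqrt d))$, $\mu=O(h)$ and $\theta/\rho=O(h)$. The three terms are therefore $O(h/(m\sqrt d))$, $O(h^2/d)$ and $O(h^2/d)$.

Since $C=N_Q+R_Q$ and $h/(m\sqrt d)\le m^{-2}+h^2/d$, we conclude that
$$h\cdot\mathrm{Err}^*=O(m^{-3/2}+h^2/d).$$
Rescaling, with $h=\Theta(\ln d)$, proves the theorem. □

## D Analysis of the Lower Bounds

Throughout, $\lambda_1=1$.

**Proof of Theorem 3.4(a) and (b).** Part (a) is inequality (3). For (b), write $x=C^{1/2}g$ with $g\sim N(0,I)$. Then $f(x)-\tilde f(x)=g^TKg$, where $K=C^2-C^{1/2}MC^{1/2}$. The subtracted matrix has rank at most $p$, so the Eckart–Young theorem gives
$$\|K\|_F^2\ge\sum_{i>p}i^{-4}\ge\frac1{16p^3}.$$
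By (F5), $h\cdot\mathrm{Err}^N\ge p^{-3/2}/36$. □

For (c), set
$$N=\lceil32b/d\rceil,\qquad D=16N,\qquad\delta=\frac1{112D},\qquad\Lambda=\operatorname{diag}(1,\tfrac12,\dots,\tfrac1d).$$
Then $N\ge32$. We choose $c$ small enough that $d\ge576D$.

**Lemma D.1.** *Let $y_1,\dots,y_N$ be independent $N(0,\Lambda-I/d)$ vectors, and let*
$$V_j=\operatorname{span}(e_1,\dots,e_D,\ y_1,\dots,y_N,\ \Lambda y_1,\dots,\Lambda y_{j-1}).$$
*With probability at least $1-4e^{-N/2}$, we have $\operatorname{dist}(\Lambda y_j,V_j)\ge\delta$ for every $j\le N$.*

**Proof.** Let $X=[y_1\mid\dots\mid y_N]$, and consider the row sets $J_1=(D,2D]$ and $J_2=(144D,288D]$. For either set $J$, the entries of the submatrix $X_J$ have variances in $[1/(4|J|),1/|J|]$, constant along each row. Also $|J|\ge16N$. By (F4), with the stated probability, all singular values of $X_{J_1}$ and $X_{J_2}$ lie in $[1/4,3/2]$.

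For $w,w'\in\mathbb R^N$, let $s$ be the norm of $\Lambda Xw-Xw'$ restricted to $J_1\cup J_2$. The rows in $J_2$ give
$$\frac{\|w'\|}4\le s+\frac32\cdot\frac{\|w\|}{144D}.$$
The rows in $J_1$ then give
$$\frac{\|w\|}{8D}\le s+\frac32\|w'\|\le7s+\frac{\|w\|}{16D}.$$
Hence $s\ge\delta\|w\|$. On these rows, the difference between $\Lambda y_j$ and any vector of $V_j$ has the form $\Lambda Xw-Xw'$ with $w_j=1$. The lemma follows. □

**Proof of Theorem 3.4(c).** Let $U$ be uniform among the orthogonal matrices that fix $e_1,\dots,e_D$, and let $A=\Lambda^{1/2}U^T$. Then $C=U\Lambda U^T$ is Zipfian. Its top $D$ eigenvectors do not depend on $U$, so the oracle reveals nothing.

Suppose $h\cdot\mathrm{Err}^N\le\varepsilon$ on all these inputs. Fix the scheme's random choices so that this bound holds on average over $U$. The scheme now consists of functions $\tilde f_\omega$ for $\omega\in\{0,1\}^b$ and an encoder $\omega(U)$.

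*Step 1: From frequencies to matrix–vector products.* Let $z\sim N(0,I/d)$. For $u,a\in\mathbb R^d$, define
$$\Phi_{\omega,u}(a)=\mathbb E_z\big|\tilde f_\omega(u+z)-\tilde f_\omega(u-z)-4\langle z,a\rangle\big| .$$
This function is either identically infinite, or convex and coercive. Let $a_\omega(u)$ be zero in the first case and its minimizer of least norm in the second. Since $\mathbb E|\langle z,v\rangle|=\sqrt{2/(\pi d)}\,\|v\|$, the triangle inequality gives
$$4\sqrt{2/(\pi d)}\ \|a_\omega(u)-Cu\|\le2\,\Phi_{\omega,u}(Cu).$$

Take $u=Uy$ with $y\sim N(0,\Lambda-I/d)$. Given $U$, both $u+z$ and $u-z$ have law $N(0,C)$. Moreover, $f(u+z)-f(u-z)=4\langle z,Cu\rangle$. Hence $\mathbb E\,\Phi_{\omega(U),u}(Cu)\le2\varepsilon$, and so
$$\mathbb E\,\|a_{\omega(U)}(Uy)-U\Lambda y\|\le2\varepsilon\sqrt d.\tag7$$

*Step 2: A fixed summary rarely predicts a product.* Draw $y_1,\dots,y_N$ independently of $U$, and fix an outcome satisfying Lemma D.1. Fix also a string $\omega$. Call $j$ a *hit* if
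$$\|a_\omega(Uy_j)-U\Lambda y_j\|\le\delta/2 .$$

The restriction of $U$ to $V_j$ determines $a_\omega(Uy_j)$ and which earlier indices are hits. Given this restriction, $U\Lambda y_j$ is uniform on a sphere of radius at least $\delta$. The sphere spans an affine space of dimension at least $d-D-2N\ge d/2$. A ball of radius $\delta/2$ meets this sphere within a cap of angular radius $\pi/6$. By (F6), the conditional probability of a hit is at most $e^{-3d/16}$.

*Step 3: Counting summaries.* Take a union bound over all strings $\omega$ and all sets of at least $N/2$ indices. The probability that some string has at least $N/2$ hits is at most
$$2^{b+N}e^{-3dN/32}\le e^{-dN/32},$$
because $b\le dN/32$ and $d\ge32$.

Together with Lemma D.1, this shows that with probability at least $1/2$, at least half of the indices are not hits for the actual summary $\omega(U)$. Averaging over $j$, the left side of (7) is at least $\frac12\cdot\frac12\cdot\frac\delta2$. Therefore
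$$\varepsilon\ge\frac{\delta}{16\sqrt d}=\Omega\Big(\frac1{N\sqrt d}\Big)=\Omega\Big(\frac{\sqrt d}b\Big).\qquad\square$$

**Rounding the Summary.** The real numbers that describe $\hat C$ are the entries of $Q$, $(\Psi Q)^+Y'$ and $T(C-L)$. On Zipfian inputs with $\lambda_1=1$, each has second moment $O(1)$, by the proof of Lemma C.1. Clip each number to $[-d^{10},d^{10}]$ and round it to a multiple of $d^{-10}$. A number $s$ moves by at most $d^{-10}(1+s^2)$, so $\hat C$ moves by $O(d^{-7})$ in expected Frobenius norm. This adds $O(d^{-7})$ to $\mathrm{Err}^*$, which is negligible. The rounded summary, including the description of $T$, has $O(md\log d)$ bits.

**Approximately Zipfian Inputs.** Our Zipfian upper bounds hold, up to constants, whenever $1/(2i)\le\lambda_i\le1/i$, and for every choice of eigenbasis. On this class, the rate in (b) is also necessary for $\mathrm{Err}$ itself when $p\le d/4$.

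To see this, take $\lambda_i=1/(4p)$ for $2p<i\le4p$ and $\lambda_i=1/i$ otherwise. Let $K$ be the compression of $C-M$ to the eigenspace spanned by $v_{2p+1},\dots,v_{4p}$. Since $\operatorname{rank}M\le p$, we have $\|K\|_F\ge1/(4\sqrt p)$. Choose the orthonormal basis of this eigenspace uniformly at random. By (F5),
$$\mathbb E\sum_{2p<i\le4p}\lambda_i\,|v_i^T(C-M)v_i|=\frac{\mathbb E|g^TKg|}{4p}\ge\frac1{144\,p^{3/2}}.$$
Hence every algorithm with symmetric output of rank at most $p$ has $\mathbb E\,\mathrm{Err}=\Omega\big(\|A\|_F^2/(p^{3/2}\ln^2d)\big)$ for some eigenbasis of this input.
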